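# A Sharp Trade-off between Greedy Sampling and Constant-Coefficient Nesterov Acceleration in the Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated greedy randomized Kaczmarz (AGRK) algorithm of Liu, Liu and Zhang combines Nesterov's scheme with sampling from a greedy set of rows. We determine how much this combination can gain in the worst case when its coefficients are constant and range over the stationary values of that scheme. Consider consistent systems with $m$ unit rows and $\lambda\le\lambda_{\min}(A^TA)\le2\lambda$, where $0<\lambda\le1$. Let each step be greedy with probability $\delta$ and uniform otherwise. For all $m$ above an absolute constant, the optimal asymptotic cost per digit of mean-square accuracy is $\Theta(m/\sqrt\lambda+\min\{1,m\delta\}^2m/\lambda)$ iterations. Thus one greedy step per $m$ iterations, on average, already removes the acceleration. We also show that AGRK itself, with a parameter choice used by its authors, diverges on the $4\times4$ identity matrix.**

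***Index Terms*—Kaczmarz algorithm, greedy sampling, Nesterov acceleration, lower bound, mean-square divergence.**

## I. Introduction

This paper concerns row-action methods for a consistent system

$$Ax=b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank and rows $a_1^T,\dots,a_m^T$ of unit length. Let $x_*$ be the solution, and let $\lambda\in(0,1]$ be a lower bound for $\lambda_{\min}(A^TA)$. The randomized Kaczmarz (RK) algorithm [1] projects the iterate onto a uniformly chosen equation. It gains one digit of mean-square accuracy in $O(m/\lambda)$ steps.

Two modifications of RK are well established. The greedy randomized Kaczmarz (GRK) algorithm of Bai and Wu [2] samples only rows with large residuals. The accelerated RK (ARK) algorithm of Liu and Wright [3] keeps uniform sampling and uses Nesterov's scheme [4] to reduce the count to $O(m/\sqrt\lambda)$; see also [5], [6]. Liu, Liu and Zhang [7] joined the two ideas in the AGRK algorithm. They identified equal row probabilities as the key to the analysis of ARK, and therefore sampled with equal probability inside the greedy set. They reported substantial gains in experiments and stated a convergence theorem.

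Related work shows that such combinations are difficult to analyze. Lu, Freund and Mirrokni [8] and Locatello et al. [9] prove acceleration for greedy methods whose auxiliary sequence is updated along a separate random direction. For the fully greedy method, [8] needs an additional hypothesis on the trajectory. Su et al. [10] prove convergence of GRK with small heavy ball momentum, with no improvement of the rate bound. Non-acceleration theorems are known for some momentum schemes under independent sampling [11] and on nonquadratic convex functions [12], [13]. They do not address residual-dependent sampling. Accelerated gradient methods with relative gradient errors are studied in [14], [15]. In particular, [15] retains acceleration for errors of order $(\mu/L)^{1/2}$, where $L/\mu$ is the condition number, and gives intermediate upper bounds for larger errors.

We ask how far one can depart from equal probabilities over all rows. Let each step use the greedy rule of [7] with probability $\delta$, and uniform sampling otherwise. Let the coefficients be constant and optimally tuned over the range described in Section II. For all sufficiently large $m$, we prove that the worst-case asymptotic number of iterations per digit is

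$$\Theta\left(\frac m{\sqrt\lambda}+\min\{1,m\delta\}^2\,\frac m\lambda\right),$$

with absolute constants. The order of ARK is therefore retained exactly when $\min\{1,m\delta\}=O(\lambda^{1/4})$. For $\delta\ge1/m$, including the fully greedy case, no such tuning improves on the order of RK. The lower bound uses at most six unknowns, and its rows are drawn by the actual random rule, with no adversarial choices. Separately, a counterexample shows that the convergence assertion of [7, Theorem 1] is false.

Section II defines the algorithms. Section III proves the matching bounds, Section IV gives the counterexample, and Section V discusses the scope of the results.

## II. The partially greedy accelerated algorithm

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. For planar vectors, $w\times z=w_1z_2-w_2z_1$, and $J$ is the counterclockwise rotation by a right angle. The greedy set of [2], [7] is

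$$\mathcal U(x)=\Big\{i:\ (a_i^Tx-b_i)^2\ge\tfrac12\max_j(a_j^Tx-b_j)^2+\tfrac1{2m}\|Ax-b\|^2\Big\}.$$

With $v_0=x_0$ and $g_k=(a_{i_k}^Ty_k-b_{i_k})a_{i_k}$, both ARK and AGRK compute

$$y_k=\alpha_kv_k+(1-\alpha_k)x_k,\quad x_{k+1}=y_k-g_k,\quad v_{k+1}=\beta_kv_k+(1-\beta_k)y_k-\gamma_kg_k.\tag{2}$$

Here $\gamma_{-1}=0$, the number $\gamma_k$ is the larger root of the first equation below, and

$$\gamma_k^2-\frac{\gamma_k}{N_k}=\Big(1-\frac{\lambda_k\gamma_k}{N_k}\Big)\gamma_{k-1}^2,\quad \alpha_k=\frac{N_k-\lambda_k\gamma_k}{\gamma_k(N_k^2-\lambda_k)},\quad\beta_k=1-\frac{\lambda_k\gamma_k}{N_k}.\tag{3}$$

ARK samples uniformly from all rows and takes $N_k=m$, $\lambda_k=\lambda$. AGRK samples uniformly from $\mathcal U_k=\mathcal U(x_k)$ and takes $N_k=|\mathcal U_k|$. It allows any $\lambda_k\ge0$ below the smallest nonzero eigenvalue of $A_{\mathcal U_k}^TA_{\mathcal U_k}$, where $A_{\mathcal U_k}$ is the corresponding row submatrix.

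For constant coefficients, put $q_k=y_k-x_k$, $\rho=\beta(1-\alpha)$ and $\eta=\alpha(\gamma-1)$. Then (2), with a mixture of the two sampling rules, becomes Algorithm 1.

---

**Algorithm 1** Partially greedy accelerated Kaczmarz algorithm

**Require:** $A$, $b$, $x_0$, $q_0=0$, $\delta\in[0,1]$, $\rho$, $\eta$.

For $k=0,1,2,\dots$:

1. With probability $\delta$, choose $i_k$ uniformly from $\mathcal U(x_k)$. Otherwise choose it uniformly from $\{1,\dots,m\}$.
2. Set $y_k=x_k+q_k$ and $g_k=(a_{i_k}^Ty_k-b_{i_k})a_{i_k}$.
3. Set $x_{k+1}=y_k-g_k$ and $q_{k+1}=\rho q_k-\eta g_k$.

---

For $N_k=N\ge1$ and $\lambda_k=\lambda'\in(0,1)$, the stationary coefficients of (3) give

$$\rho=\frac{N-\sqrt{\lambda'}}{N+\sqrt{\lambda'}},\qquad\eta=\frac{1-\sqrt{\lambda'}}{N+\sqrt{\lambda'}}.$$

As the real parameters $N$ and $\lambda'$ vary, these pairs fill the set $0<\eta\le\rho<1$. We call $(\rho,\eta)$ *admissible* if it lies in the closure $0\le\eta\le\rho\le1$. All pairs below are admissible.

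Let $\mu=\rho-\eta$. Since $q_{k+1}=\mu q_k+\eta(x_{k+1}-x_k)$, induction gives

$$q_k=\eta(x_k-\bar x_k),\qquad\text{where }\ \bar x_0=x_0,\quad\bar x_{k+1}=\mu\bar x_k+(1-\mu)x_k.\tag{4}$$

## III. Convergence analysis

By translation we assume throughout this section that $x_*=0$ and $b=0$. The symbol $\mathbb E_k$ denotes expectation conditional on the history before step $k$. Let $\mathcal A(m,\lambda)$ be the class of matrices with $m$ unit rows and $\lambda\le\lambda_{\min}(A^TA)\le2\lambda$. For Algorithm 1 define

$$R=\limsup_{k\to\infty}\big(\mathbb E\|x_k-x_*\|^2\big)^{1/k},\qquad R_*(m,\lambda,\delta)=\inf_{(\rho,\eta)\text{ admissible}}\ \sup_{A\in\mathcal A(m,\lambda),\,x_0}R.$$

We also set $\Delta=\min\{1,m\delta\}$ and $\sigma=\delta+1/m$.

**Theorem 1.** *There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$, $\lambda\in(0,1]$ and $\delta\in[0,1]$,*

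$$\frac1{16}\cdot\frac{\lambda}{m(\sqrt\lambda+\Delta^2)}\ \le\ 1-R_*(m,\lambda,\delta)\ \le\ C\,\frac{\lambda}{m(\sqrt\lambda+\Delta^2)}.$$

The main ingredient is the following divergence theorem.

**Theorem 2.** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Suppose that $m\ge m_0$, that $(\rho,\eta)$ is admissible, and that*

$$1-\rho\le c_0\eta\Delta^2,\qquad0<\lambda\le\min\{1,c_0m\eta\Delta^2\}.$$

*Then $R>1$ for some $x_0$ and some $A\in\mathcal A(m,\lambda)$ with at most six columns.*

In the construction, two coordinates of the error behave like a planar oscillator. We arrange the rows so that greedy steps exert a mean torque of the same sign in every direction of that plane. This causes instability by the classical mechanism of circulatory forces [16]. The convergent side of Theorem 1 uses the Lyapunov function of [3], [4], with a new term for the sampling bias. We first establish four lemmas and a proposition.

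For $j\ge2$, let $B_j$ have two unit rows in $\mathbb R^2$ with inner product $1-\lambda$ and, if $j>2$, also $j-2$ copies of a third coordinate vector. It has at most three columns, and $\lambda_{\min}(B_j^TB_j)=\lambda$.

**Lemma 1.** *Let $m\ge3$, $\eta\ge16\sigma$ and $\eta\ge4(1-\rho)$. For $A=\operatorname{diag}(1,B_{m-1})$, we have $R>1$ whenever the first coordinate of $x_0$ is nonzero.*

*Proof:* Let $\xi_k,u_k$ be the first coordinates of $x_k,q_k$, and put $V_k=|\xi_k|+2|u_k|/\eta$. Choosing row 1 maps $(\xi,u)$ to $(0,\mu u-\eta\xi)$. Any other row maps it to $(\xi+u,\rho u)$. Hence $\xi_ku_k\ge0$ for all $k$, and in these two cases, respectively,

$$V_{k+1}\ge V_k+|\xi_k|-4|u_k|/\eta,\qquad V_{k+1}\ge V_k+|u_k|/2.$$

The conditional probability of row 1 lies in $[(1-\delta)/m,\sigma]\subset[1/(2m),\eta/16]$. Therefore

$$\mathbb E_kV_{k+1}\ge V_k+\frac{|\xi_k|}{2m}+\frac{|u_k|}5,$$

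so $\mathbb EV_k$ grows exponentially. By (4), $\mathbb EV_k\le5\max_{j\le k}\mathbb E|\xi_j|$, which gives $R>1$. ∎

The other examples use nearly parallel rows

$$a(z)=\frac{(1,\theta z)}{\sqrt{1+\theta^2\|z\|^2}},\qquad\|z\|\le1,\quad\theta>0.$$

Write $x=(\theta\xi,w)$ and $q=(\theta u,p)$. A step with row $a(z)$ gives

$$w^+=w+p-f,\qquad p^+=\rho p-\eta f,\qquad\xi^+=-z^Tw^+,\tag{5}$$

where

$$f=\theta^2r(z)z,\qquad r(z)=\frac{\xi+u+z^T(w+p)}{1+\theta^2\|z\|^2}.$$

**Lemma 2.** *Let $m\ge8$, and put*

$$\nu=\frac\lambda m+\min\left\{\frac{\lambda\eta}{m(1-\rho)},\ \sqrt{\frac{\lambda\eta}m}\right\},$$

*where the first entry of the minimum is infinite if $\rho=1$. For some $A\in\mathcal A(m,\lambda)$ with two columns and some $x_0$, we have $1-R\le C_1\nu$, with $C_1$ absolute.*

*Proof:* Take $\lceil m/2\rceil$ rows $a(1)$ and $\lfloor m/2\rfloor$ rows $a(-1)$, and let $x_0=(0,1)$. The eigenvalue $\lambda_{\min}(A^TA)$ is continuous in $\theta$, vanishes at $\theta=0$, and is at least $m\theta^2/4$ for $\theta\le1$. Thus $A\in\mathcal A(m,\lambda)$ on an interval of values with $\theta^2\le8\lambda/m$.

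For each finite sequence of rows, $w_k$ is a rational function of $\theta$ that equals 1 at $\theta=0$. By avoiding countably many values of $\theta$, we may assume that $x_k$ is never zero.

As long as $|w_j|\le2$ for $j\le k$, equations (4) and (5) give $|f_k|\le12\theta^2$. Induction now shows that, for $k\le1/(400\nu)$ and every sequence of rows,

$$|w_k-1|\le12\theta^2k\big(1+\eta\min\{k,(1-\rho)^{-1}\}\big)\le192\nu k<\tfrac12.\tag{6}$$

For $k\ge1$, the greedy set consists of the rows whose sign is opposite to the sign just used. The signs therefore form a two-state Markov chain. The two expectations of $(x_k,q_k)$ restricted to the two values of the last sign together form a vector in $\mathbb R^8$, which evolves by a fixed matrix.

Let $T=\lfloor1/(3600\nu)\rfloor$. If $T=0$, the claim is trivial. Otherwise the sequence $(\mathbb Ew_{1+jT})_{j\ge0}$ satisfies a linear recurrence of order at most eight. The characteristic roots of its minimal recurrence have modulus at most $R^{T/2}$. By (6), its first nine terms lie in $[1/2,3/2]$. The recurrence thus gives

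$$\tfrac12\le\tfrac32\big((1+R^{T/2})^8-1\big).$$

Hence $R^{T/2}\ge1/30$, and $1-R\le7/T\le C_1\nu$. ∎

From now on $z$ and $w$ are planar. Let

$$Q=\{z:|z_1|+|z_2|\le1\},\qquad h=h(w)=\max_{z\in Q}z^Tw=\max\{|w_1|,|w_2|\}.$$

**Lemma 3.** *There is a positive, continuous, $J$-invariant probability density $\varphi$ on $Q$ such that*

$$\int_{z\in Q,\ z^Tw\ge\ell}W(z^Tw)\,(w\times z)\,\varphi(z)\,dz>0\tag{7}$$

*for every unit vector $w$, every $\ell\in[0.53h,0.71h]$, and every measurable function $W$ with values in $[0.01,100]$.*

*Proof:* Consider the compact band

$$\mathcal B=\{cw:\ \|w\|=1,\ 0.53h(w)\le c\le0.73h(w)\}.$$

It lies in the interior of $Q$, because $h(w)(|w_1|+|w_2|)\le(1+\sqrt2)/2$ for unit $w$. It contains no circle centered at the origin, because its radii are at least $0.53$ on the axes and at most $0.73/\sqrt2<0.53$ on the diagonals.

Choose a smooth $J$-invariant function $\chi:\mathbb R^2\to[0,1]$ that vanishes near the origin and equals 1 exactly on $\mathcal B$. Its mean $\bar\chi(r)$ over any circle of radius $r$ about the origin is less than 1. In polar coordinates, set

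$$P(r,\psi)=\int_0^\psi\big(\chi(r,\psi')-\bar\chi(r)\big)\,d\psi'.$$

This function is smooth and $J$-invariant, and $|P|\le\pi/2$. Its angular derivative is strictly positive on $\mathcal B$. By compactness, there are $c_1,\tau_0>0$ such that, for $cw\in\mathcal B$ and $0\le\tau\le\tau_0$, both points $cw\pm\tau Jw$ lie in $Q$ and

$$P(cw+\tau Jw)-P(cw-\tau Jw)\ge c_1\tau.$$

Take $\varphi(z)$ proportional to $(2+P(z))e^{-K\|z\|^2/2}$, with $K$ large. In the coordinates $z=cw+\tau Jw$ we have $w\times z=\tau$. Up to a positive factor, the integral in (7) is

$$\int_\ell^hW(c)G(c)e^{-Kc^2/2}dc,\qquad G(c)=\int\tau\big(2+P(cw+\tau Jw)\big)e^{-K\tau^2/2}d\tau,$$

where the inner integral runs over a chord of $Q$. Always $|G|\le4$. For $cw\in\mathcal B$ and all large $K$,

$$G(c)\ge c_1\int_0^{\tau_0}\tau^2e^{-K\tau^2/2}d\tau-4e^{-K\tau_0^2/2}\ge c_2K^{-3/2},$$

with $c_2>0$ independent of $c$, $w$ and $K$. The outer integrand is thus positive on $[\ell,0.73h]$. Keeping only $[0.71h,0.72h]$ from this range, we bound the outer integral below by

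$$10^{-4}hc_2K^{-3/2}e^{-K(0.72h)^2/2}-400e^{-K(0.73h)^2/2}.$$

Since $h\ge1/\sqrt2$, one sufficiently large $K$ makes this positive for all $w$. ∎

We now define the matrices used for Theorem 2. Let $Z$ be a finite $J$-invariant multiset in $Q$ that contains the four vertices. Take $M\le m-2$ *active* rows. They consist of $L\ge1$ copies of $a(z)$ for each $z\in Z$, together with $M-L|Z|$ *central* rows $a(0)$. Append the *padding* block $B_{m-M}$ in separate coordinates, and put

$$\omega=M/m,\qquad\kappa=L|Z|/M.$$

We start with $\xi_0=0$, $w_0\ne0$ and zero padding coordinates. The latter remain zero. A step on a padding row has $f=0$ and $\xi^+=\xi+u$, and the first two equations in (5) still hold.

By (4), $u=\eta\xi-s$ with $s=\eta\bar\xi$. Define the *greedy torque* $\mathcal T$ as the average of $\theta^{-2}w\times f$ over the rows in $\mathcal U(x)$. Given $\zeta\in(0,1)$, let

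$$\Xi(w)=\begin{cases}\{0\}\cup\{\xi:h/2\le|\xi|\le h\},&\omega\ge1-\zeta,\\ \{0\},&\omega<1-\zeta,\end{cases}$$

and set

$$D=\operatorname{dist}(\xi,\Xi(w))+(|s|-h)_++\|p\|,\qquad S=|\xi|+|u|+\|w\|+\|p\|.$$

**Lemma 4.** *One can fix $Z$ and $\zeta\in(0,1)$ so that, for every matrix above with $\theta,\kappa\le\zeta$, every $\eta\in[0,1]$ and every state $(\xi,s,w,p)$,*

$$\mathcal T\ge\zeta\|w\|^2-2SD/\zeta.\tag{8}$$

*Proof:* Always $|\mathcal T|\le S\|w\|$, which gives (8) when $w=0$ or $D>\zeta\|w\|$. By homogeneity, it remains to arrange that $\mathcal T\ge\zeta$ whenever $\|w\|=1$ and $D\le\zeta$.

Choose $J$-invariant multisets $Z_j$, containing the vertices, whose empirical measures converge weakly to $\varphi\,dz$. Suppose the claim fails for every pair $(Z_j,1/j)$, and choose a violating matrix and state for each $j$. Then $\theta,\kappa,p\to0$. Along a subsequence, $w,\xi,s,\eta,\omega$ also converge. Their limits satisfy $|s|\le h$, and either $\xi=0$, or $\omega=1$ and $h/2\le|\xi|\le h$.

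After division by $\theta^2$, the largest squared residual tends to $(h+|\xi|)^2$, and the mean squared residual tends to $\omega\xi^2=\xi^2$. The greedy threshold therefore tends to

$$H=\big(|\xi|+h/2\big)^2+h^2/4>\xi^2.\tag{9}$$

Central and padding rows are eventually excluded from the greedy set. The set $\{z\in Q:(\xi+z^Tw)^2\ge H\}$ has positive area and a boundary of zero area. Consequently $\mathcal T$ converges to a positive multiple of

$$\int_{(\xi+z^Tw)^2\ge H}\big(z^Tw+(1+\eta)\xi-s\big)(w\times z)\varphi(z)\,dz.\tag{10}$$

Since $\varphi$ is even, we may assume $\xi\ge0$.

If $\xi=0$, the domain consists of two opposite caps, and the terms containing $s$ cancel. Then (10) is (7) with $\ell=h/\sqrt2$ and $W(c)=2c$.

If $h/2\le\xi\le h$, then $\sqrt H>h$, and the domain is the single cap at level $\ell=\sqrt H-\xi\in[0.58h,0.62h]$. On this cap, $W(c)=c+(1+\eta)\xi-s$ lies in $[0.08h,4h]$.

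In both cases Lemma 3 makes the limit positive. This contradicts $\mathcal T<1/j$. ∎

**Proposition 1.** *Let $\lambda_{\min}(A^TA)\ge\lambda$. Suppose that, at every step, the conditional row probabilities $\pi_i$ satisfy $|m\pi_i-1|\le\Delta$. Let*

$$1\le\gamma\le\min\{(2\lambda)^{-1/2},(8\Delta^2)^{-1}\},\qquad\tau=\lambda\gamma/m.$$

*Then (2), with $\alpha=\tau/(1+\tau)$ and $\beta=1-\tau$, corresponds to an admissible pair and satisfies*

$$\mathbb E\|x_k\|^2\le2(1-\tau/2)^k\|x_0\|^2.$$

*Proof:* Admissibility follows from $\gamma\ge1$ and $\tau\gamma\le1$. Put $\|v\|_*^2=v^T(A^TA)^{-1}v$. Then $\lambda\|v\|_*^2\le\|v\|^2$ and $\|a_i\|_*\le1$. Omitting the index $k$, define

$$\Phi=\|x\|^2+\lambda\|v\|_*^2,\qquad\tilde v=(1-\tau)v+\tau y.$$

We have $\mathbb E_kg=A^T(Ay+e)/m$ with $\|e\|\le\Delta\|Ay\|$. Since $\Delta\le1/2$, we also have $\mathbb E_k\|g\|^2\ge\|Ay\|^2/(2m)$. Using $\|x^+\|^2=\|y\|^2-\|g\|^2$ and $\lambda\gamma^2\le1/2$, we obtain

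$$\mathbb E_k\Phi^+\le\|y\|^2-2\tau\tilde v^Ty+\lambda\|\tilde v\|_*^2+2\tau\Delta\|\tilde v\|_*\|Ay\|-\frac{\|Ay\|^2}{4m}.\tag{11}$$

The identity $\tau\tilde v=\tau y+(1-\tau)(y-x)$ and convexity give

$$\|y\|^2-2\tau\tilde v^Ty\le(1-\tau)\|x\|^2-\tau\|y\|^2,\qquad\lambda\|\tilde v\|_*^2\le(1-\tau)\lambda\|v\|_*^2+\tau\|y\|^2.$$

The first three terms of (11) therefore sum to at most $(1-\tau)\Phi$. The last two sum to at most $4\tau\gamma\Delta^2\lambda\|\tilde v\|_*^2$. This is at most $\tau\Phi/2$, because $\tilde v$ is a convex combination of $x$ and $v$. Finally, $\Phi_0\le2\|x_0\|^2$. ∎

We can now prove the two theorems.

*Proof of Theorem 2:* The hypotheses imply $\delta,\eta>0$. We require $c_0\le1/4$, so Lemma 1 settles the case $\eta\ge16\sigma$. Assume that $\eta<16\sigma$.

**Choice of the matrix.** Take $Z,\zeta$ from Lemma 4, and put $\varepsilon=10^{-4}\zeta^2$ and $m_0=\lceil\varepsilon^{-2}|Z|\rceil+2$. Let

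$$M=\min\{m-2,\lceil\varepsilon^{-2}|Z|m\sigma\rceil\},\qquad L=\lfloor\varepsilon^2M/|Z|\rfloor.$$

Then $\varepsilon^2/2\le\kappa\le\varepsilon^2$, and at least one of the following holds:

- (a) $1-\omega\le\varepsilon^2$;
- (b) $\sigma\le\varepsilon^2\omega$.

In both cases $\delta,\eta\le2\omega$. Also $\omega\le2\varepsilon^{-2}|Z|\sigma$ and $\delta/\sigma\ge\Delta/2$. Define

$$d=\frac\delta\omega\in\Big[\frac{\varepsilon^2\Delta}{4|Z|},2\Big],\qquad\Omega=\varepsilon d\eta,\qquad\theta^2=\frac{\varepsilon^2d^2\eta}\omega,\qquad t=\frac1{1+\varepsilon d\Omega}.$$

These quantities satisfy

$$\Omega\le2\varepsilon,\quad\theta^2\le8\varepsilon^2,\quad\omega\theta^2=\varepsilon d\Omega,\quad\eta\omega\theta^2=\Omega^2,\quad\eta\delta\theta^2=d\Omega^2.\tag{12}$$

By $J$-invariance, the active block of $A^TA$ is diagonal. Its first entry is at least $M/2\ge1$. The vertices of $Q$ alone make its other two entries at least $L\theta^2\ge\varepsilon^4d^2\eta m/(2|Z|)$. A sufficiently small absolute constant $c_0$ thus ensures both $\lambda_{\min}(A^TA)=\lambda$ and $1-\rho\le\varepsilon d\Omega$. In particular,

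$$\rho\ge\tfrac12,\qquad0<t^{-1}-\rho\le2\varepsilon d\Omega.\tag{13}$$

We shall prove that $R\ge1/t$. Suppose otherwise. For a random sequence $X$, write

$$\|X\|_t^2=\sum_{k\ge0}t^k\,\mathbb E\|X_k\|^2.$$

Then $\|x\|_t<\infty$. By (4), the number

$$Y=\|\xi\|_t+\|u\|_t+\|w\|_t+\|p\|_t$$

is finite and positive, and $\|S\|_t\le Y$. All sums below therefore converge absolutely.

We use two elementary facts about sequences with $X_0=0$. First, $\|X\|_t\le\|(X_{k+1})_{k\ge0}\|_t$. Second, $|X_{k+1}|\le\mu|X_k|+(1-\mu)F_k$ implies $\|X\|_t\le\|F\|_t$. With (4), these give

$$\|s\|_t\le\|\xi\|_t,\qquad\|u\|_t\le2\eta\|\xi\|_t.\tag{14}$$

If $x_k\ne0$, every greedy row is active. If $x_k=0$, the greedy set contains all rows, and we count the step as uniform. The probability of an active row thus lies in $[\omega,3\omega]$. Hence

$$\|f_k\|\le\theta^2S_k,\qquad\|\mathbb E_kf_k\|\le3\omega\theta^2S_k,\qquad|\xi_{k+1}|\le2S_k.\tag{15}$$

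**The momentum is small.** From (5),

$$(w^+)^Tp^+=\rho w^Tp+\rho\|p\|^2-(\rho+\eta)p^Tf-\eta w^Tf+\eta\|f\|^2.$$

Take expectations, multiply by $t^k$ and sum, using $p_0=0$. By (12), (13) and (15),

$$\rho\|p\|_t^2\le(t^{-1}-\rho)Y\|p\|_t+3\omega\theta^2Y(2\|p\|_t+\eta Y)\le8\varepsilon d\Omega Y\|p\|_t+3\Omega^2Y^2.$$

Writing $\partial_k=\|w_{k+1}-w_k\|$, we conclude that

$$\|p\|_t\le4\Omega Y\le8\varepsilon Y,\qquad\|\partial\|_t\le9\varepsilon Y.\tag{16}$$

**The defect $D$ is small.** We claim that

$$\|D\|_t\le42\varepsilon Y,\qquad\|\xi\|_t\le\|w\|_t+4\varepsilon Y.\tag{17}$$

In case (b), a central row gives $\xi_{k+1}=0$. A padding row has probability at most $1-\omega$, and the remaining rows have total probability at most $\delta+\kappa\omega\le2\varepsilon^2\omega$. By (14) and (15),

$$\|\xi\|_t^2\le(1-\omega)(1+2\eta)^2\|\xi\|_t^2+8\varepsilon^2\omega Y^2.$$

Here $\eta\le16\varepsilon^2\omega\le\omega/16$, so the first coefficient is at most $1-\omega/2$. Thus $\|\xi\|_t\le4\varepsilon Y$, and (17) follows from (14) and (16).

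In case (a), put $h_k=h(w_k)$ and $o_k=(|\xi_k|-h_k)_+$. An active step gives $o_{k+1}=0$, and padding steps have probability at most $\varepsilon^2$. Hence $\|o\|_t\le2\varepsilon Y$.

Let $H$ be the expression (9) at the current state. The presence of the vertices and the symmetry of $Z$ show that every greedy row satisfies

$$(\xi+z^Tw)^2\ge\frac{\omega H}{1+\theta^2}\ge0.9H.$$

Moreover, $\sqrt{0.9H}\ge\min\{|\xi|,h\}+h/2$. A greedy row therefore has $|z^Tw_k|\ge h_k/2-o_k$. Since $h$ is 1-Lipschitz, (5) gives

$$\operatorname{dist}(\xi_{k+1},\Xi(w_{k+1}))\le o_k+2\partial_k$$

after a greedy step. After a uniform step on a central row, this distance is zero. All other uniform steps have total probability at most $2\varepsilon^2$ and give distance at most $2S_k$. The first term of $D$ thus has norm at most $(2+18+3)\varepsilon Y$.

For the second term, let $e_k=(|s_k|-\eta h_k)_+$. Equation (4) and $\eta\le1-\mu$ yield

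$$e_{k+1}\le\mu e_k+(1-\mu)(o_k+\partial_k).$$

Hence $\|e\|_t\le11\varepsilon Y$. Together with (16) and $|\xi_k|\le\|w_k\|+o_k$, this proves (17).

**The torque cannot be balanced.** Equations (14), (16) and (17) imply $Y\le4\|w\|_t+20\varepsilon Y$, so $Y\le8\|w\|_t$. Lemma 4 now gives

$$\sum_kt^k\,\mathbb E\mathcal T_k\ge\Big(\frac\zeta{64}-\frac{84\varepsilon}\zeta\Big)Y^2.\tag{18}$$

On the other hand, (5) gives the angular momentum identity

$$p^+\times w^+=\rho\,p\times w+\eta\,w\times f-\mu\,p\times f.\tag{19}$$

By $J$-invariance, the mean of $f$ under uniform sampling is $c(w+p)$ for a constant $0\le c\le\omega\theta^2$. Therefore

$$\mathbb E_k(w_k\times f_k)=\delta\theta^2\mathcal T_k+(1-\delta)c\,w_k\times p_k.$$

Sum the expectations of (19) with weights $t^k$. Using (12), (13), (15) and (16), we find

$$d\Omega^2\sum_kt^k\,\mathbb E\mathcal T_k\le(t^{-1}-\rho+4\omega\theta^2)\,Y\|p\|_t\le24\varepsilon d\Omega^2Y^2.$$

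With (18), this forces $\zeta^2\le6912\varepsilon$, contrary to the choice of $\varepsilon$. Hence $R\ge1/t>1$. ∎

*Proof of Theorem 1:* Put $\gamma=\min\{(2\lambda)^{-1/2},(8\Delta^2)^{-1}\}$. If $\gamma\ge1$, then $\Delta=m\delta$, and the probabilities of Algorithm 1 satisfy the hypothesis of Proposition 1. If $\gamma<1$, take $\eta=0$. Each greedy row has at least the mean squared residual, so $\mathbb E_k\|x_{k+1}\|^2\le(1-\lambda/m)\|x_k\|^2$. In either case $1-R_*\ge\lambda\gamma/(2m)$, which gives the left inequality.

For the right inequality, it suffices to consider pairs for which $R\le1$ throughout $\mathcal A(m,\lambda)$, and to bound the quantity $\nu$ of Lemma 2.

Suppose that $\Delta^2\ge\sqrt\lambda$. By Theorem 2, either $1-\rho>c_0\eta\Delta^2$ or $\lambda>c_0m\eta\Delta^2$. The minimum in the definition of $\nu$ is then at most $\lambda/(c_0m\Delta^2)$ or $\lambda/(\sqrt{c_0}\,m\Delta)$, respectively. Thus $\nu=O(\lambda/(m\Delta^2))$.

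Suppose that $\Delta^2<\sqrt\lambda$. Then $\sigma\le2/m$. By Lemma 1, either $\eta<4(1-\rho)$ or $\eta<32/m$. Thus $\nu=O(\sqrt\lambda/m)$.

In both cases Lemma 2 gives the required bound. ∎

**Remark 1.** Theorems 1 and 2 also hold with the original probabilities of [2], which are proportional to the squared residuals on the greedy set (with uniform sampling at zero residual). The only change is that $W(c)$ in Lemma 4 acquires the factor $(\xi+c)^2$. It remains in $[0.01,100]$.

## IV. An explicit counterexample

We return to AGRK exactly as defined in [7], with the varying coefficients (3). The rule [7, Eq. (18)] sets $\lambda_k=(1-\sqrt{|\mathcal U_k|/n})^{2p}$. For the value $p=4$ used there, it gives $\lambda_k=1/256$ when $n=4$ and $|\mathcal U_k|=1$.

**Theorem 3.** *Let $A=I_4$, $b=(20,15,9,7)^T$, $x_0=0$ and $\lambda_k=1/256$. Then every greedy set of AGRK is a singleton, and*

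$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=(480/289)^{1/3}>1.18.$$

*Proof:* Write $\lambda'=1/256$ and $\tau_k=1/\gamma_k$. While the greedy sets are singletons, (3) gives

$$\tau_0=1,\qquad\tau_k^2=(1-\tau_k)\tau_{k-1}^2+\lambda'\tau_k.$$

Evaluating this quadratic at $\sqrt{\lambda'}$ and at $\tau_{k-1}$ shows that $\tau_k$ decreases to $\sqrt{\lambda'}=1/16$. Substitution in (2) gives $v_{k+1}=x_k+\gamma_k(x_{k+1}-x_k)$. Hence, for $k\ge1$,

$$y_k=x_k+\rho_k(x_k-x_{k-1}),\qquad\rho_k=\frac{1-\tau_{k-1}}{1-\lambda'}\sqrt{1+\lambda'-\tau_k-\lambda'/\tau_k}.$$

Thus $\rho_1=0$, and $\rho_k$ increases to $15/17$. The first values are listed in Table I.

TABLE I: Coefficients rounded to four decimal places.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\tau_k$ | 0.6191 | 0.4578 | 0.3664 | 0.3070 | 0.2651 | 0.2340 |
| $\rho_k$ | 0 | 0.2804 | 0.4309 | 0.5262 | 0.5920 | 0.6403 |

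We show by induction that the selected rows are $1,2,3,4,2,3,4,\dots$. Let $F$ be the ratio of the second largest absolute residual to the largest. The greedy threshold is at least $(5+F^2)/8$ times the largest squared residual. The greedy set is therefore a singleton if $F^2<5/7$, and in particular if $F\le0.84$. At steps $0,1,2$, the ratios are $15/20$, $9/15$ and $7/9$.

If a coordinate with error $X$ is selected at step $k$ and not at the next two steps, its next three errors are

$$0,\qquad-\rho_{k+1}X,\qquad-\rho_{k+1}(1+\rho_{k+2})X.$$

Since $\rho_1=0$, the first coordinate remains exact after step 0. Define

$$(X_1,X_2,X_3)=(15,9,7),\qquad X_{k+3}=\rho_{k+1}(1+\rho_{k+2})X_k\quad(k\ge1).$$

Suppose the claimed order holds before step $k\ge3$. Then the error has two nonzero coordinates. The next scheduled coordinate has modulus $X_k$, and the other has modulus $\rho_{k-1}X_{k-2}$. It remains to check that $F_k=\rho_{k-1}X_{k-2}/X_k\le0.84$.

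The numbers $\psi_k=\rho_k/(1+\rho_k)$ increase to $15/32$, and

$$\frac{F_{k+3}}{F_k}=\frac{\rho_{k+2}(1+\rho_k)}{\rho_{k+1}(1+\rho_{k+2})}\le\frac{\psi_{k+2}}{\psi_{k+1}}.$$

Consequently $F_{k+3j}\le F_k\cdot15/(32\psi_{k+1})$ for all $j\ge0$. For $k=3,4,5$, Table I bounds the right side by

$$0.61\cdot1.37,\qquad0.65\cdot1.27,\qquad0.63\cdot1.21,$$

respectively. Each product is less than $0.84$, which completes the induction. Finally, $X_k\le\|x_k-x_*\|\le2X_k$ for $k\ge3$, and $X_{k+3}/X_k\to(15/17)(32/17)=480/289$. ∎

The example satisfies the hypotheses of [7, Theorem 1], as well as the condition $\gamma_k\le1/\sqrt{\lambda_{k+1}}$ of [7, Proposition 1]. The proof in [7] treats $A_{\mathcal U_k}^TA_{\mathcal U_k}$ as invertible and iterates an inequality whose norm changes with $k$. In this example, the seminorm in the stated error bound measures only the coordinate just corrected, so it vanishes while the error diverges.

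## V. Conclusion

For admissible constant coefficients and $m\ge m_0$, we have found the optimal worst-case mean-square rate of Nesterov's scheme for every proportion of greedy steps, up to absolute constants. A proportion of order $\lambda^{1/4}/m$ preserves the order of ARK, while a proportion $1/m$ reduces it to that of RK. Equal probabilities within the greedy set therefore cannot replace equal probabilities over all rows.

Theorems 1 and 2 do not cover varying coefficients, restarts, additional momentum vectors or the maximal-residual rule. The constants $C$ and $m_0$ come from a compactness argument and are not explicit. The matrices used to prove these theorems are tall and have repeated rows, so the results are compatible with the gains observed in [7] on nearly square Gaussian systems.
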